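\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tA}{\widetilde A}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Bounds in the Spline Degree and the Space Dimension\\
for Multigrid Based on Stable Splittings of Spline Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the analysis of the subspace corrected mass smoother of
Hofreither and Takacs can be improved, in their setting of a Neumann problem on
the unit cube in $d$ dimensions and maximally smooth splines of degree $p\ge2$
on a uniform grid of size $h$. The smoother rests on an $L_2$-orthogonal
splitting of the spline space. We show that its best $H^1$-stability constants
are $1\pm\gamma$, where $\gamma=\mathcal O(1/p)$ does not depend on $d$. We prove
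a matching lower bound: as $p\to\infty$ and $ph\to0$, the product $p\gamma$ tends
to the Laplace limit $0.6627\ldots$. In the same limit, the best two-grid rate
which the smoother attains with fixed parameters is $(4d-1)/(4d+1)$ per
smoothing step.

We then show that the growth with $d$ is forced by the Kronecker product
structure. Consider all stationary, self-adjoint, non-expansive smoothers whose
interior block is a sum of $R$ arbitrary Kronecker products. For $ph<1/2$, the
least number of smoothing steps with which a two-grid cycle halves the error is
$d^{1/R}/(1+\log d^{1/R})$, up to absolute constants. A smoother which attains
this bound with $R\approx\log d$ gives a V-cycle that is robust in $h$, $p$
and $d$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Isogeometric Analysis (IgA) \cite{Hughes} discretizes partial differential
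equations with splines, typically of high degree and high smoothness. Such
spaces approximate well, but the classical multigrid smoothers work poorly on
them when the degree $p$ is large. Much effort has therefore gone into solvers
whose convergence depends neither on $p$ nor on the grid size $h$.

One successful line of work starts from a subspace $S_0$ of the spline space,
defined by boundary conditions, on which an inverse inequality holds uniformly
in $p$ \cite{TT}. After a first construction in two dimensions \cite{HTZ},
Hofreither and Takacs \cite{HT} proved that the splitting into $S_0$ and its
$L_2$-orthogonal complement $S_1$ is stable in $H^1$. From this they derived a
robust smoother in any dimension $d$. It has been carried over to multi-patch
and fourth-order problems \cite{Takacs,ST}, and the splitting underlies the
recent FFT-based preconditioner of Montardini, Takacs and Tani \cite{MTT}.

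These analyses show that certain constants are bounded in $h$ and $p$. To our
knowledge, the true size of the constants has not been determined. In
particular, the dependence on $d$ is left open in \cite{HT}, where experiments
for $d\le3$ suggest that it is mild. Those experiments also use a scaling of
the smoother for which no formula is given.

We settle these questions for the model problem of \cite{HT}, that is, for
Neumann conditions on the unit cube, uniform grids and splines of maximum
smoothness with $p\ge2$. There are three main results.

First, the splitting is asymptotically orthogonal in $H^1$. The cosine $\gamma$
of the $H^1$-angle between $S_0$ and $S_1$ is at most $1/p$ for $p\ge3$, and
\[
  p\gamma=\max_{j\in\mathbb N}\frac{2jph}{\cosh(2jph)}+o(1)
  \qquad(p\to\infty)
\]
uniformly in $h$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The best
stability constants are $1\pm\gamma$ in every dimension. The upper bound is a
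Fourier computation. The lower bound is a boundary effect, which we deduce from
the Paley--Wiener theorem.

Second, for $ph<1/2$, the number of non-expansive steps which the smoother of
\cite{HT} needs to halve the error in a two-grid cycle grows linearly in $d$
(Theorem~\ref{thm:linear}). As $p\to\infty$ and $ph\to0$, its best two-grid rate
per step is exactly $(4d-1)/(4d+1)$ (Theorem~\ref{thm:rate}). This is the value
which a formal local Fourier analysis \cite{TOS} suggests; we prove it with the
boundary included. For $d=2,3$, the optimal scaling agrees with the one used in
\cite{HT} to the two digits given there.

Third, replacing the mass matrix by any other Kronecker product gains at most a
factor of order $\log d$. More generally, for $ph<1/2$ and stationary,
self-adjoint, non-expansive smoothers with $R$ Kronecker products in the
interior block, the optimal number of steps is of exact order
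$d^{1/R}/(1+\log d^{1/R})$, uniformly in $h$, $p$, $d$ and $R$
(Theorem~\ref{thm:rank}).

The construction behind the third result adapts the known approximation of
inverses of Kronecker sums by exponential sums \cite{Grasedyck,BH05}. Our
contribution is the lower bound, which allows arbitrary factors and arbitrary
cancellation between the terms. The closest result we know is that of Moussa
\cite{Moussa}, who found the best relative low-rank approximation of the Cauchy
kernel. It concerns one fixed partition of the variables into two groups, and a
fixed partition leads only to the exponent $1/(2R)$. We reach $1/R$ by choosing
the partition depending on the smoother. For other multilevel methods,
dimension-independent bounds are known when $L_2$-orthogonal multilevel
decompositions are used \cite{DSS}, and a sharp linear bound in $d$ for a BPX
preconditioner is given in \cite{BPX}.

Section~\ref{sec:prelim} fixes the notation and collects the known results that
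we use. Section~\ref{sec:split} treats the splitting, Section~\ref{sec:scms} the
smoother of \cite{HT}, and Section~\ref{sec:rank} general smoothers of given
Kronecker rank. An approximation error estimate is proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

\subsection{Spline spaces and their splitting}

We write $(\cdot,\cdot)$ and $\norm{\cdot}_0$ for the scalar product and norm of
$L_2$, and $|\cdot|_1$ and $\norm{\cdot}_1$ for the seminorm and norm of $H^1$.
The letter $c$ stands for positive absolute constants. In particular, $c$ does
not depend on $d$.

Let $p\ge2$, $m\in\mathbb N$ and $h=1/m$. Let $S$ be the space of $C^{p-1}$
splines of degree $p$ on the uniform grid of size $h$ on $(0,1)$. Its dimension
is $n=m+p$. The subspace $S_0$ consists of the splines whose odd derivatives of
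order less than $p$ vanish at $0$ and $1$. Equivalently, their even $2$-periodic
extension is again a $C^{p-1}$ spline. We have $\dim S_0\ge m$. Let $S_1$ be the
$L_2$-orthogonal complement of $S_0$ in $S$, let $Q_0$ be the $L_2$-orthogonal
projector onto $S_0$, and let $Q_1=I-Q_0$.

\begin{theorem}[{\cite[Theorem~6.1]{TT}}]\label{thm:inv}
  All $u\in S_0$ satisfy $|u|_1^2\le12h^{-2}\norm{u}_0^2$.
\end{theorem}

\begin{theorem}[\cite{SMS}]\label{thm:sms}
  The $L_2$-distance of a periodic $H^1$-function $v$ from the periodic splines
  of maximum smoothness, grid size $h$ and any degree is at most
  $(h/\pi)|v|_1$.
\end{theorem}

We apply Theorem~\ref{thm:sms} with degree $p$ to the even extension of $v$, and
with degree $p-1$ to the odd extension of $z'$. The $L_2$-projection preserves
parity, so
\begin{equation}\label{eq:approx}
  \norm{(I-Q_0)v}_0\le\frac h\pi|v|_1,
  \qquad
  \min_{u\in S_0}|z-u|_1\le\frac h\pi\norm{z''}_0
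\end{equation}
for all $v\in H^1(0,1)$ and all $z\in H^2(0,1)$ with $z'(0)=z'(1)=0$.

\subsection{Model problem}

We discretize $-\Delta u+u=f$ on $(0,1)^d$ with Neumann conditions in the space
$V=S^{\otimes d}$. All spaces are identified with their duals by the $L_2$
scalar product, so the mass operator is the identity. Define $K:S\to S$ by
$(Ku,v)=(u',v')$, and let $K_0=Q_0KQ_0$ and $K_1=Q_1KQ_1$. A superscript $(j)$
indicates that a univariate operator acts in the $j$th variable. The stiffness
operator and its block diagonal part are
\[
  A=I+\sum_{j=1}^dK^{(j)},\qquad \tA=I+X+Y,
  \quad\text{where}\quad
  X=\sum_{j=1}^dK_0^{(j)},\quad Y=\sum_{j=1}^dK_1^{(j)}.
\]
We write $(u,v)_A=(Au,v)$, so that $\norm{u}_A=\norm{u}_1$.

\subsection{Multigrid framework}

Whenever a coarse grid appears, $m$ is even. Let $S_c\subset S$ and
$S_{0,c}\subset S_0$ be the analogues of $S$ and $S_0$ for the grid size $2h$,
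and let $T_c$ be the $A$-orthogonal projector onto $V_c=S_c^{\otimes d}$.

A smoother is a self-adjoint operator $B$ on $V$, used in the step
$u\mapsto u+B(f-Au)$. It is \emph{non-expansive} if $\norm{I-BA}_A\le1$, that is,
if $0\le B\le2A^{-1}$. The two-grid method with $\nu$ smoothing steps has the
contraction number
\[
  q_\nu(B)=\norm{(I-T_c)(I-BA)^\nu}_A .
\]
The subspace corrected mass smoother of \cite{HT} has two parameters
$\sigma,\tau>0$ and reads
\begin{equation}\label{eq:scms}
  B=\tau L_\sigma^{-1},\qquad L_\sigma=I+\sigma\sum_{j=1}^dQ_0^{(j)}+Y.
\end{equation}
For upper bounds we use the following classical result.

\begin{theorem}[\cite{BH83,Hackbusch}]\label{thm:mg}
  Assume that $0<B\le A^{-1}$ and that $(B^{-1}u,u)\le C_A\norm{u}_A^2$ for all
  $u\in V$ with $T_cu=0$. Then $q_\nu(B)^2\le C_A/(2\nu+1)$. If the assumptions
  hold on all levels above the coarsest one, which is solved exactly, then the
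  V-cycle with $\nu$ pre- and $\nu$ post-smoothing steps has contraction number
  at most $C_A/(C_A+2\nu)$ in the $A$-norm.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The stability constant of the splitting}
\label{sec:split}

Let $\gamma=\gamma(p,h)\ge0$ be the smallest number such that
\[
  |(u',v')|\le\gamma\,|u|_1|v|_1\qquad\forall u\in S_0,\ v\in S_1 .
\]
We describe it in terms of
\[
  g(x)=\frac x{\cosh x},\qquad
  G(x)=\max_{j\in\mathbb N}g(2jx),\qquad
  \ell=\max_{x>0}g(x)=0.6627\ldots
\]
The number $\ell$ is known as the Laplace limit. The function $G\le\ell$ is
continuous on $(0,\infty)$. It tends to $\ell$ as $x\to0$ and to $0$ as
$x\to\infty$.

\subsection{A Fourier basis}

The number $\gamma$ does not change if we stretch $(0,1)$ to $(0,m)$, so that
the knots are the integers. We do this in all Fourier computations. A
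$2m$-periodic function $u$ is a $C^{p-1}$ spline of degree $p$ if and only if
$u^{(p+1)}$ is a combination of Dirac masses at the integers. This means that
$\xi^{p+1}\hat u(\xi)$ is $2\pi$-periodic on $\frac\pi m\mathbb Z$. Hence $S_0$
has the basis consisting of $\varphi_0=1$ and
\[
  \varphi_\theta(x)=\sum_{k\in\mathbb Z}\Big(\frac\theta{\xi_k}\Big)^{p+1}
  \cos(\xi_kx),\qquad \xi_k=\theta+2\pi k,\qquad
  \theta=\frac\pi m,\frac{2\pi}m,\ldots,\pi .
\]
For even $p$, the function $\varphi_\pi$ vanishes and is omitted. Up to
normalization, these are the real parts of Schoenberg's exponential splines
\cite{Schoenberg}.

The frequencies $|\xi_k|$ are $\theta$, $\eta:=2\pi-\theta$, and the
\emph{remote} frequencies $2\pi l+\theta$ and $2\pi l+\eta$ for $l\ge1$. The
latter two are at least $(2l+1)\theta$. Different basis functions have no
frequency in common, so they are orthogonal in $L_2$ and in $H^1$. On the unit
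interval, they are thus eigenfunctions of $h^2K_0$. The eigenvalues are
$\lambda_0=0$ and
\begin{equation}\label{eq:lambda}
  \lambda_\theta=\frac{\sum_k\xi_k^{-2p}}{\sum_k\xi_k^{-2p-2}},
  \qquad \theta^2\le\lambda_\theta\le(1+c/p)\,\theta^2 .
\end{equation}
For the upper bound, use $t^p-t^{p+1}\le1/p$ with $t=(\theta/\eta)^2$ and note
that the remote terms are exponentially small. For $\theta=\pi$ and odd $p$,
every term of $\varphi_\theta$ occurs twice, which does not affect such
quotients.

\subsection{An upper bound in one dimension}

\begin{theorem}\label{thm:upper}
  For all $p\ge2$ and $m\ge1$, all $u\in S_0$ and all $v\in H^1(0,1)$ with
  $Q_0v=0$,
  \[
    |(u',v')|^2\le\Big(\frac{G(ph)^2}{p^2}+\frac{9^{2-p}}2\Big)|u|_1^2\,|v|_1^2 .
  \]
  In particular, $\gamma\le4/5$ for $p\ge2$ and $\gamma\le1/p$ for $p\ge3$.
\end{theorem}
\begin{proof}
  We work on $(0,m)$. Since $u'$ vanishes at both ends, \eqref{eq:approx} gives
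  \[
    |(u',v')|=|((I-Q_0)u'',v)|\le\pi^{-1}\norm{(I-Q_0)u''}_0\,|v|_1 .
  \]
  The functions $(I-Q_0)\varphi_\theta''=\varphi_\theta''+\lambda_\theta\varphi_\theta$
  are mutually orthogonal. So it suffices to bound, for $\theta=\pi(1-j/m)$ with
  $0\le j<m$, the quotient
  \begin{equation}\label{eq:quot}
    \frac{\norm{(I-Q_0)\varphi_\theta''}_0^2}{\pi^2|\varphi_\theta|_1^2}
    =\min_{\mu\in\mathbb R}
    \frac{\sum_k\xi_k^{-2p-2}(\xi_k^2-\mu)^2}{\pi^2\sum_k\xi_k^{-2p}} .
  \end{equation}
  Take for $\mu$ the mean of $\theta^2$ and $\eta^2$ with weights
  $\theta^{-2p-2}$ and $\eta^{-2p-2}$. For the remote frequencies we have
  $0\le\xi_k^2-\mu\le\xi_k^2$, so they contribute at most
  \[
    \frac{2\theta^2}{\pi^2}\sum_{l\ge1}(2l+1)^{2-2p}
    \le2\cdot9^{2-p}\Big(\frac{\pi^2}8-1\Big)\le\frac{9^{2-p}}2
  \]
  to \eqref{eq:quot}. Define $y\ge0$ by $\tanh y=j/m$. Then
  $\theta=\pi\e^{-y}/\cosh y$ and $\eta=\pi\e^y/\cosh y$, and these two
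  frequencies contribute at most
  \[
    \frac{(\eta^2-\theta^2)^2}
    {\pi^2(\theta^{2p+2}+\eta^{2p+2})(\theta^{-2p}+\eta^{-2p})}
    =\frac{4\sinh^2y}{\cosh((2p+2)y)\cosh(2py)}
    \le\frac{4\tanh^2y}{\cosh^2(2py)}
    \le\frac{g(2jp/m)^2}{p^2}.
  \]
  Here we used $\cosh((2p+2)y)\ge\cosh(2py)\cosh^2y$ and $y\ge\tanh y$.
\end{proof}

For $u$ and $v$ as in the theorem, we get $|u+v|_1^2\ge(1-\frac{16}{25})|v|_1^2$.
Consequently,
\begin{equation}\label{eq:quasi}
  |(I-Q_0)z|_1\le\tfrac53\min_{u\in S_0}|z-u|_1\qquad\forall z\in H^1(0,1).
\end{equation}

\subsection{A lower bound in one dimension}

The proof above is sharp if $v$ is close to a suitable residual $(I-Q_0)u''$.
This residual is less smooth than the splines in $S$, and its even extension is
orthogonal to all periodic splines. We show that it can nevertheless be
approximated from $S$ if it is located within $\mathcal O(p)$ knot spans of the
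boundary. For $F:\mathbb R\to\mathbb C$, define the wave packet
\[
  (W_pF)(x)=p^{-1/2}\operatorname{Re}\big(\e^{\ii\pi x}F(x/p)\big).
\]
By substitution, for $0<m\le\infty$,
\begin{equation}\label{eq:W}
  \norm{W_pF}_{H^1(0,m)}\le c\norm{F}_{L_2(0,m/p)}+p^{-1}\norm{F'}_{L_2(0,m/p)} .
\end{equation}
We use the following theorem of Paley and Wiener \cite[Theorem~XII]{PW}: if
$f\in L_2(\mathbb R)$ vanishes on a half-line and $f\ne0$, then
$\log|\hat f(t)|/(1+t^2)$ is integrable over $\mathbb R$.

\begin{lemma}\label{lem:packet}
  For every Schwartz function $F$, the $H^1(0,m)$-distance of $W_pF$ from $S$
  tends to zero as $p\to\infty$, uniformly in $m$.
\end{lemma}
\begin{proof}
  For a complex-valued $\chi\in C_c^\infty(\mathbb R)$, let
  \[
    H(y)=\int\chi(t)\e^{\ii ty}\,dt,\qquad
    H^\sharp(y)=\int\e^{2t/\pi}\chi(t)\e^{\ii ty}\,dt .
  \]
  For large $p$, put $\theta=\pi+t/p$ and $\xi_k=\theta+2\pi k$, and define
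  \[
    z(x)=p^{-1/2}\operatorname{Re}\int\chi(t)
    \sum_{k\in\mathbb Z}\Big(\frac\theta{\xi_k}\Big)^{p+1}\e^{\ii\xi_kx}\,dt .
  \]
  The inner sum is an exponential spline, so the restriction of $z$ to $(0,m)$
  lies in $S$. The term $k=0$ gives $W_pH$. Uniformly on the support of $\chi$,
  we have $|\theta/\xi_{-1}|^{p+1}\to\e^{2t/\pi}$, and the remaining terms are
  exponentially small. By Plancherel's theorem and \eqref{eq:W},
  \[
    \limsup_{p\to\infty}\norm{z-W_pF}_{H^1(0,\infty)}
    \le c\norm{H^\sharp}_{L_2(\mathbb R)}+c\norm{H-F}_{L_2(0,\infty)} .
  \]
  It remains to show that the pairs $(H|_{(0,\infty)},H^\sharp)$ are dense in
  $L_2(0,\infty)\times L_2(\mathbb R)$. Let $(f_1,f_2)$ be orthogonal to all of
  them, and extend $f_1$ by zero. Then $\hat f_1(t)=-\e^{2t/\pi}\hat f_2(t)$
  almost everywhere. Thus $\log|\hat f_1(t)|\le2t/\pi+|\hat f_2(t)|$ and
  \[
    \int_{-\infty}^0\frac{\log|\hat f_1(t)|}{1+t^2}\,dt=-\infty .
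  \]
  The Paley--Wiener theorem yields $f_1=0$, and then $f_2=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
  As $p\to\infty$, we have $p\,\gamma(p,h)-G(ph)\to0$ uniformly in $h$. In
  particular, $p\gamma\to\ell$ as $p\to\infty$ and $ph\to0$.
\end{theorem}
\begin{proof}
  In view of Theorem~\ref{thm:upper}, we must show that
  $\liminf(p\gamma-G(p/m))\ge0$ along any sequence with $p\to\infty$. Passing to
  a subsequence, we assume that $\varepsilon=(-1)^{p+1}$ is constant and that
  $m/p\to\beta\in[0,\infty]$. If $\beta=0$, then $G(p/m)\to0$ and we are done.
  Let $\beta>0$.

  \emph{The residual of one basis function.} Let $\theta=\pi-t/p$ with $t$ in a
  fixed compact subset of $(0,\infty)$, and write $E=\e^{-2t/\pi}$. Then
  $\eta=\pi+t/p$ and $p(\eta^2-\theta^2)=4\pi t$. The coefficient of
  $\cos(\eta x)$ in $\varphi_\theta$ is $\varepsilon E+o(1)$, and the remote
  terms are exponentially small. Hence
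  $p(\lambda_\theta-\theta^2)=4\pi tE^2/(1+E^2)+o(1)$. Up to an $H^1$-error
  $o(\norm{\varphi_\theta}_0)$, which is uniform in $t$ and contains only
  frequencies of $\varphi_\theta$, the function $-p(I-Q_0)\varphi_\theta''$
  therefore equals
  \[
    a(t)\cos(\theta x)+b(t)\cos(\eta x),\qquad
    a(t)=-\frac{4\pi tE^2}{1+E^2},\quad b(t)=\frac{4\pi t\,\varepsilon E}{1+E^2}.
  \]
  This is $p^{1/2}W_pF_t$ with $F_t(y)=a(t)\e^{-\ii ty}+b(t)\e^{\ii ty}$.
  Moreover,
  \begin{equation}\label{eq:ratio}
    \frac{a(t)^2+b(t)^2}{1+E^2}=\pi^4g(2t/\pi)^2 .
  \end{equation}

  \emph{Choice of $u$.} Let $\delta=\pi p/m$ and $t_j=j\delta$. We take
  \[
    u=p^{-1/2}\sum_{j\ge1}\alpha_j\varphi_{\pi-t_j/p},\qquad r=-p(I-Q_0)u'' .
  \]
  If $\beta<\infty$, let $\alpha_j=1$ for one fixed $j$ which maximizes
  $g(2j/\beta)$, and let all other coefficients vanish. Let $F$ be a Schwartz
  function which equals $F_{\pi j/\beta}$ on $[0,\beta+1]$, and put
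  $g_*=G(1/\beta)$.

  If $\beta=\infty$, fix any $g_*\in(0,\ell)$ and a real, nonzero
  $\chi\in C_c^\infty(0,\infty)$ with $g(2t/\pi)\ge g_*$ on its support. Let
  $\alpha_j=\delta\chi(t_j)$ and $F=\int\chi(t)F_t\,dt$, which is a Schwartz
  function. Poisson summation gives
  $\sum_j\alpha_jF_{t_j}(y)=\sum_{l\in\mathbb Z}F(y+2lm/p)$.

  In both cases, $\norm{\sum_j\alpha_jF_{t_j}-F}_{H^1(0,m/p)}\to0$, and
  $\norm{u}_0$ has a finite positive limit. By orthogonality, \eqref{eq:W},
  \eqref{eq:ratio} and \eqref{eq:lambda},
  \[
    \norm{r-W_pF}_1\to0,\qquad
    \liminf\frac{\norm{r}_0}{\norm{u}_0}\ge\pi^2g_*,\qquad
    \frac{|u|_1}{\norm{u}_0}\to\pi .
  \]
  By the Riemann--Lebesgue lemma, $\norm{W_pF}_0^2$ and $\pi^{-2}|W_pF|_1^2$ both
  tend to $\frac12\int_0^\beta|F|^2$. Thus also $|r|_1/\norm{r}_0\to\pi$.

  \emph{Choice of $v$.} Lemma~\ref{lem:packet} provides $z\in S$ with
  $\norm{z-r}_1\to0$. Let $v=(I-Q_0)z\in S_1$. Since $v-r=(I-Q_0)(z-r)$,
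  \eqref{eq:quasi} gives $\norm{v-r}_1\to0$. Finally, $p(u',v')=(r,v)$, so
  \[
    \liminf p\gamma\ge\liminf\frac{(r,v)}{|u|_1|v|_1}
    =\liminf\frac{\norm{r}_0}{\pi^2\norm{u}_0}\ge g_* . \qedhere
  \]
\end{proof}

\subsection{The splitting in arbitrary dimensions}

For $\alpha\in\{0,1\}^d$, let
$Q_\alpha=Q_{\alpha_1}\otimes\dots\otimes Q_{\alpha_d}$. Although there are now
$2^d$ subspaces, the constants stay the same.

\begin{theorem}\label{thm:dd}
  For all $p\ge2$, $m\ge1$, $d\ge1$ and $u\in V$,
  \[
    (1-\gamma)\sum_\alpha|Q_\alpha u|_1^2\le|u|_1^2
    \le(1+\gamma)\sum_\alpha|Q_\alpha u|_1^2 ,
  \]
  and neither constant can be improved.
\end{theorem}
\begin{proof}
  By the definition of $\gamma$, we have
  $(1-\gamma)(K_0+K_1)\le K\le(1+\gamma)(K_0+K_1)$ with the best possible
  constants. Since $\sum_\alpha Q_\alpha K^{(j)}Q_\alpha=(K_0+K_1)^{(j)}$,
  summation over $j$ gives the estimates. As $1\in S_0$, equality is attained by
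  functions of one variable.
\end{proof}

In particular,
\begin{equation}\label{eq:equiv}
  \tfrac15\tA\le(1-\gamma)\tA\le A\le(1+\gamma)\tA\le2\tA .
\end{equation}
So for $p\ge3$, dropping all couplings between the subspaces gives a
preconditioner with condition number at most $(p+1)/(p-1)$ in every dimension.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence rate of the subspace corrected mass smoother}
\label{sec:scms}

The coarse-grid estimate in \cite{HT} has a constant which may depend on $d$.
The following version, proved in the Appendix, removes this dependence.

\begin{lemma}\label{lem:coarse}
  If $u\in V$ and $T_cu=0$, then $12h^{-2}\norm{u}_0^2\le14\norm{u}_A^2$.
\end{lemma}

\subsection{Bounds for all degrees}

Assume $m>2p$. Then $\dim S_0>m/2+p=\dim S_c$, so there is a $w\in S_0$ with
$\norm{w}_0=1$ which is $L_2$-orthogonal to $S_c$. For a nonempty set
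$J\subset\{1,\dots,d\}$, define
\[
  w_J(x)=\prod_{j\in J}w(x_j).
\]
These functions lie in $S_0^{\otimes d}$ and are $L_2$-orthogonal to $V_c$.
Hence $T_cA^{-1}w_J=0$.

\begin{lemma}\label{lem:test}
  Let $m>2p$ and $J\ne\emptyset$. Then
  \begin{equation}\label{eq:test}
    \frac{h^2}{13|J|}\le(A^{-1}w_J,w_J)\le\frac{h^2}{2|J|},
  \end{equation}
  and every non-expansive smoother $B$ satisfies
  \begin{equation}\label{eq:testB}
    \frac{1-q_\nu(B)}{13\nu}\le\frac{|J|}{h^2}(Bw_J,w_J)\le1 .
  \end{equation}
\end{lemma}
\begin{proof}
  Theorem~\ref{thm:inv} gives $(Aw_J,w_J)\le13|J|h^{-2}$, and the lower bound in
  \eqref{eq:test} follows by the Cauchy--Schwarz inequality. By
  \eqref{eq:approx} on the coarse grid, $|(w,v)|\le(2h/\pi)|v|_1$ for $v\in S$.
  Thus $(w_J,v)^2\le(2h/\pi)^2\norm{\partial_jv}_0^2$ for $v\in V$ and each
  $j\in J$. Summing over $j$ yields $|J|(w_J,v)^2\le\frac12h^2\norm{v}_A^2$,
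  which is the upper bound.

  The upper bound in \eqref{eq:testB} follows from $B\le2A^{-1}$. For the lower
  one, let $u=A^{-1}w_J$. Since $T_cu=0$ and $(1-t)^\nu\ge1-\nu t$ on $[0,2]$,
  \[
    q_\nu(B)\ge\frac{((I-BA)^\nu u,u)_A}{\norm{u}_A^2}
    \ge1-\nu\,\frac{(Bw_J,w_J)}{(A^{-1}w_J,w_J)} . \qedhere
  \]
\end{proof}

\begin{theorem}\label{thm:linear}
  Let $p\ge2$. If $m>2p$ and $\tau L_\sigma^{-1}$ is non-expansive, then
  $q_\nu(\tau L_\sigma^{-1})\ge1-13\nu/d$. For every even $m$, the choice
  $\sigma=12h^{-2}$, $\tau=1/2$ satisfies the assumptions of
  Theorem~\ref{thm:mg} with $C_A=28d+10$.
\end{theorem}
\begin{proof}
  For $B=\tau L_\sigma^{-1}$, the number $(Bw_J,w_J)=\tau/(1+d\sigma)$ does not
  depend on $J$. The first claim follows from \eqref{eq:testB} with $|J|=1$ and
  $|J|=d$. For $\sigma=12h^{-2}$, Theorem~\ref{thm:inv} and \eqref{eq:equiv} give
  $A\le2\tA\le2L_\sigma\le2(d\sigma I+5A)$. Now apply Lemma~\ref{lem:coarse}.
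\end{proof}

\subsection{The exact rate for large degrees}

\begin{theorem}\label{thm:rate}
  Fix $d,\nu\in\mathbb N$ and $s,\tau>0$. Let $\sigma=sh^{-2}$ and
  \[
    \rho=\max\Big\{\Big|1-\frac{\tau\pi^2}{4ds}\Big|,
    \Big|1-\frac{\tau\pi^2}s\Big|\Big\}.
  \]
  As $p\to\infty$ and $ph\to0$,
  \[
    \liminf q_\nu(\tau L_\sigma^{-1})\ge\rho^\nu
    \ge\Big(\frac{4d-1}{4d+1}\Big)^\nu .
  \]
  If $\tau=1$ and $s\ge\pi^2/2$, then $q_\nu(L_\sigma^{-1})\to\rho^\nu$. In
  particular, the lower bound is attained for $\tau=1$ and
  $s=s_d:=(4d+1)\pi^2/(8d)$.
\end{theorem}
\begin{proof}
  The minimum of $\rho$ is $(4d-1)/(4d+1)$, attained at $s/\tau=s_d$. It remains
  to prove the two limit statements.

  \emph{Reduction to $\tA$.} The tensor products of the $\varphi_\theta$ and of
  the eigenfunctions of $K_1$ in $S_1$ diagonalize both $\tA$ and $L_\sigma$. A
  product with exactly $k$ factors $\varphi_{\theta_1},\dots,\varphi_{\theta_k}$
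  from $S_0$ is an eigenfunction of $L_\sigma^{-1}\tA$ with eigenvalue
  \begin{equation}\label{eq:eig}
    r=\frac{h^2+\lambda_{\theta_1}+\dots+\lambda_{\theta_k}+\mu}{h^2+ks+\mu}.
  \end{equation}
  Here $\mu=0$ if $k=d$, and $\mu\ge\pi^2$ otherwise, by \eqref{eq:approx}. By
  \eqref{eq:lambda}, $0<r\le\max\{1,\pi^2/s\}+o(1)$. Since $\gamma\to0$,
  \eqref{eq:equiv} shows that the norms of $A$ and $\tA$ agree up to a factor
  $1+o(1)$ and that $\norm{L_\sigma^{-1}A-L_\sigma^{-1}\tA}_A\to0$. Hence
  \[
    q_\nu(\tau L_\sigma^{-1})=\norm{(I-T_c)Z^\nu}_A+o(1),\qquad
    Z=I-\tau L_\sigma^{-1}\tA .
  \]

  \emph{The coarse basis.} On $(0,m)$, the space $S_{0,c}$ is spanned by
  $\psi_0=1$ and
  \[
    \psi_\theta(x)=\sum_{k\in\mathbb Z}\Big(\frac\theta{\theta+\pi k}\Big)^{p+1}
    \cos((\theta+\pi k)x),\qquad\theta=\frac\pi m,\frac{2\pi}m,\dots,\frac\pi2 .
  \]
  Comparing frequencies, we see that $\psi_\theta$ is a combination of
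  $\varphi_\theta$ and $\varphi_{\pi-\theta}$. The functions $\varphi_\theta$ and
  $\psi_\theta$ equal $\cos(\theta x)$ up to a relative error $o(1)$, both in
  $\norm{\cdot}_0$ and in $|\cdot|_1$. This holds uniformly for $\theta$ in
  compact subsets of $[0,\pi)$ and of $[0,\pi/2)$, respectively.

  \emph{Lower bound.} Fix $\omega\in(\pi/2,\pi)$. Let $U$ be spanned by the $p+1$
  functions $\varphi_\theta$ with $\theta$ nearest to $\omega$. All these
  $\theta$ tend to $\omega$ because $ph\to0$. The $L_2$-projector $Q$ onto
  $S_{0,c}$ maps them to multiples of the mutually orthogonal functions
  $\psi_{\pi-\theta}$. As $\cos(\theta x)$ and $\cos((\pi-\theta)x)$ are
  orthogonal, $Q$ has $L_2$-norm $o(1)$ on $U$. So $(I-Q)U\subset S_0$ eventually
  has dimension $p+1$. Since $S_{0,c}$ has codimension at most $p$ in $S_c$, we
  can choose the unit vector $w\perp S_c$ in $(I-Q)U$.

  This $w$ satisfies $\norm{h^2K_0w-\omega^2w}_0\to0$ and involves only
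  $\varphi_\theta$ with $\theta$ near $\omega$ or $\pi-\omega$. Thus $w_J$ lies in
  an $\tA$-invariant subspace of $S_0^{\otimes d}$ on which $h^2\tA$ stays bounded
  above and below, and $\norm{h^2\tA w_J-|J|\omega^2w_J}_0\to0$. By
  \eqref{eq:equiv}, $u=A^{-1}w_J$ equals $\tA^{-1}w_J$ up to a relative error
  $o(1)$ in the $A$-norm. Therefore
  \[
    \Big\|Zu-\Big(1-\frac{\tau|J|\omega^2}{ds}\Big)u\Big\|_A=o(\norm{u}_A).
  \]
  As $T_cu=0$, we obtain $\liminf q_\nu\ge|1-\tau|J|\omega^2/(ds)|^\nu$. Now take
  $|J|=1$ with $\omega\to\pi/2$, and $|J|=d$ with $\omega\to\pi$.

  \emph{Upper bound.} Let $\tau=1$ and $s\ge\pi^2/2$, and fix
  $\omega\in(0,\pi/2)$. Let $V_\omega$ be spanned by the products
  $\varphi_{\theta_1}\otimes\dots\otimes\varphi_{\theta_d}$ with all
  $\theta_j\le\omega$. Each differs from
  $\psi_{\theta_1}\otimes\dots\otimes\psi_{\theta_d}\in V_c$ by a relative error
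  $o(1)$ in the $A$-norm, uniformly. The products are mutually $A$-orthogonal,
  and so are the differences, since their frequencies are disjoint. Hence
  $I-T_c$ has $A$-norm $o(1)$ on the $Z$-invariant space $V_\omega$.

  For the remaining eigenfunctions, \eqref{eq:eig} gives $r\ge\omega^2/(ds)$ if
  $k=d$, and
  \[
    r\ge\frac{\pi^2}{\pi^2+(d-1)s}\ge\frac{\pi^2}{4ds}
  \]
  if $k<d$. They span the $\tA$-orthogonal complement of $V_\omega$, where $Z$
  thus has norm at most $\max\{1-\omega^2/(ds),\,\pi^2/s-1\}+o(1)$. Letting
  $\omega\to\pi/2$ gives $\limsup q_\nu\le\rho^\nu$.
\end{proof}

We have $1/s_2=0.1801\ldots$ and $1/s_3=0.1870\ldots$. The experiments in
\cite{HT} use $\tau=1$ with $1/s=0.18$ for $d=2$ and $1/s=0.19$ for $d=3$. For
large degrees on fine grids, these choices are therefore optimal for the
two-grid method up to rounding. For $d=1$, the value $0.09$ used there is
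smaller than $1/s_1=0.1621\ldots$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Smoothers of given Kronecker rank}
\label{sec:rank}

The smoother \eqref{eq:scms} is cheap because its block on the interior space
$S_0^{\otimes d}$ is a single Kronecker product. We define the \emph{interior
rank} of a smoother $B$ as the least $R$ such that
\[
  Q_0^{\otimes d}\,B\,Q_0^{\otimes d}
  =\sum_{r=1}^RB_{r,1}\otimes\dots\otimes B_{r,d}
\]
with arbitrary linear operators $B_{r,j}$ on $S$. The factors need not be
symmetric, definite or sparse, and the other blocks of $B$ may have any rank.
Let $\nu_*(R)$ be the least $\nu\ge1$ such that $q_\nu(B)\le1/2$ for some
non-expansive smoother $B$ of interior rank at most $R$.

\begin{theorem}\label{thm:rank}
  There is an absolute constant $c$ such that, for all $p\ge2$, all even $m>2p$
  and all $d,R\in\mathbb N$,
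  \[
    c^{-1}\frac{d^{1/R}}{1+\log d^{1/R}}\le\nu_*(R)
    \le c\,\frac{d^{1/R}}{1+\log d^{1/R}} .
  \]
\end{theorem}

The two inequalities are proved in the next two subsections. We have not
optimized $c$, so the lower bound is informative only for large $d$.

\subsection{The lower bound}

We say that a function $f$ on the subsets of $\{1,\dots,d\}$ has rank at most
$R$ if it is a sum of $R$ functions of the form
$J\mapsto\prod_{j\in J}a_j\prod_{j\notin J}b_j$.

\begin{lemma}\label{lem:cube}
  If $f$ has rank at most $R$ and $1\le|J|f(J)\le\kappa$ for all $J\ne\emptyset$,
  then
  \[
    d<\Gamma^R,\qquad\Gamma:=280\,\kappa\,(2+\log_2\kappa).
  \]
\end{lemma}
\begin{proof}
  Suppose that $d\ge\Gamma^R$. For integers $1\le s\le d$, let
  $F(s)=\max_{|J|\ge s}f(J)$. This function is non-increasing, and
  $1/s\le F(s)\le\kappa/s$.

  \emph{Choice of scales.} Let $s_0=1$. We construct positive integers $t_i,s_i$
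  for $i=1,\dots,R$ such that
  \begin{equation}\label{eq:scales}
    s_i=2t_i+2^i\le\Gamma^i,\qquad16F(t_i)^2\le F(s_i)F(s_{i-1}).
  \end{equation}
  Let $N=2^k$ satisfy $8+4\log_2\kappa\le N<16+8\log_2\kappa$. Then
  $2^N=2^{N/2}2^{N/2}\ge16\kappa^2N$. Given $s_{i-1}$, put
  \[
    n_0=\lceil32\kappa\rceil s_{i-1},\qquad n_{l+1}=2n_l+2^i .
  \]
  Since $2^i\le2s_{i-1}$, we have $n_k\le35\kappa Ns_{i-1}\le\Gamma^i\le d$. The
  numbers $b_l=16F(n_l)/F(s_{i-1})$ therefore satisfy
  \[
    b_0\le\frac12,\qquad b_k\ge\frac{16}{35\kappa^2N}>2^{-N}.
  \]
  If $b_{l+1}<b_l^2$ held for all $l<k$, we would get $b_k<2^{-N}$. So
  $b_l^2\le b_{l+1}$ for some $l<k$. Then $t_i=n_l$ and $s_i=n_{l+1}$ satisfy
  \eqref{eq:scales}.

  As $F(s_i)\le F(t_i)$, \eqref{eq:scales} implies $F(s_i)\le F(s_{i-1})/16$, and
  consequently
  \begin{equation}\label{eq:decay}
    F(t_i)\le4^{-(i-j)}\sqrt{F(s_i)F(s_j)}\qquad(0\le j<i\le R).
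  \end{equation}

  \emph{Choice of a partition.} Pick sets $J_0,\dots,J_R$ with $|J_i|\ge s_i$ and
  $f(J_i)=F(s_i)$. Sort $\{1,\dots,d\}$ lexicographically by membership in
  $J_0,J_1,\dots,J_R$. In this order, $J_i$ is a union of at most $2^i$
  intervals. Assign the indices alternately to two sets $P$ and $P'$. The sizes
  of $J_i\cap P$ and $J_i\cap P'$ differ by at most $2^i$, so both are at least
  $t_i$ for $i\ge1$.

  \emph{A nonsingular submatrix.} Since $f$ has rank at most $R$, so does the
  matrix
  \[
    C_{ij}=f\big((J_i\cap P)\cup(J_j\cap P')\big),\qquad0\le i,j\le R .
  \]
  We have $C_{ii}=F(s_i)$, and $0<C_{ij}\le F(t_{\max\{i,j\}})$ for $i\ne j$. By
  \eqref{eq:decay}, the matrix $C_{ij}/\sqrt{C_{ii}C_{jj}}$ has unit diagonal and
  off-diagonal row sums at most $2\sum_{l\ge1}4^{-l}<1$. So $C$ has rank $R+1$, a
  contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
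  Let $B$ be non-expansive with interior rank at most $R$, and let
  $q_\nu(B)\le1/2$. Put $w_\emptyset=1$. Each $w_J$ is a product of functions in
  $S_0$, so $f(J)=26\nu h^{-2}(Bw_J,w_J)$ has rank at most $R$. By
  \eqref{eq:testB}, Lemma~\ref{lem:cube} applies with $\kappa=26\nu$. It gives
  $D:=d^{1/R}\le c\nu(1+\log\nu)$. If $\nu\le D$, this implies
  $D\le c\nu(1+\log D)$. If $\nu>D$, there is nothing to prove.
\end{proof}

Thus a bounded number of steps requires a rank of order $\log d$. The need for
that many Kronecker products persists if the smoother may change from step to
step and several cycles are allowed. The last estimate in the following proof
is a simple variant of the noncommutative union bound, cf.~\cite{Gao}.

\begin{theorem}\label{thm:vary}
  Let $p\ge2$, $m>2p$ and $d\ge2$. Let $B_1,\dots,B_\nu$ be smoothers with
  $0\le B_l\le A^{-1}$ and interior ranks $R_l$. Let $E$ be a product, in any
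  order, of the $\nu$ factors $I-B_lA$ and of any number of factors $I-T_c$. If
  $\norm{E}_A\le1/2$, then $\sum_lR_l\ge c^{-1}\log d$.
\end{theorem}
\begin{proof}
  Let $k=1+\lfloor\log_4(d/2)\rfloor$. For $0\le i,j<k$, let $J_{ij}$ consist of
  the first $4^i$ and the last $4^j$ indices. The $k\times k$ matrix with entries
  $2^{i+j}h^{-2}(B_lw_{J_{ij}},w_{J_{ij}})$ has rank at most $R_l$. By
  \eqref{eq:test}, its entries lie in $[0,2^{-|i-j|-1}]$. So its norm is at most
  $3/2$ and its trace at most $3R_l/2$. Summing over $l$ and using
  \eqref{eq:test} again, we find an $i$ such that $u=A^{-1}w_{J_{ii}}$ satisfies
  \[
    \sum_l(B_lAu,u)_A\le\frac{39}k\sum_lR_l\,\norm{u}_A^2 .
  \]
  If $T$ is $A$-self-adjoint with spectrum in $[0,1]$, then convexity, applied
  in an eigenbasis of $T$, gives
  \[
    \norm{u-(I-T)v}_A^2=\norm{(I-T)(u-v)+Tu}_A^2\le\norm{u-v}_A^2+(Tu,u)_A .
  \]
  We apply this to each factor of $E$ and recall that $T_cu=0$. We obtain
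  $\frac14\norm{u}_A^2\le\norm{u-Eu}_A^2\le\sum_l(B_lAu,u)_A$, and hence
  $\sum_lR_l\ge k/156$.
\end{proof}

\subsection{Construction of an optimal smoother}

Let $D=d^{1/R}$ and $\Lambda=12h^{-2}$. Define $\kappa\ge\e$ by
$\kappa\log\kappa=\e D$. Since $1+\log D\le2\log\kappa$, we have
$\kappa\le2\e D/(1+\log D)$. For $i=1,\dots,R$, let
\[
  \sigma_i=\kappa(\e D)^{i-1},\qquad
  H_i=\Big(\big(I+(\Lambda\sigma_i)^{-1}K_0\big)^{-1}\Big)^{\otimes d},
\]
and let $H_0=0$. We define
\begin{equation}\label{eq:new}
  B_R=\frac1{12}\sum_{i=1}^R(H_i-H_{i-1})(\Lambda\sigma_iI+Y)^{-1}.
\end{equation}
All operators in this formula commute, because $K_0K_1=K_1K_0=0$. On
$S_0^{\otimes d}$, the operator $Y$ vanishes and $B_R$ is a linear combination
of $H_1,\dots,H_R$. So its interior rank is at most $R$.

\begin{theorem}\label{thm:new}
  For all $p\ge2$, all even $m$ and all $d,R\in\mathbb N$, the smoother
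  \eqref{eq:new} satisfies the assumptions of Theorem~\ref{thm:mg} with
  $C_A=620\kappa$.
\end{theorem}
\begin{proof}
  Consider a joint eigenfunction on which $K_0^{(j)}$ and $Y$ have the
  eigenvalues $\Lambda x_j$ and $\Lambda y$. Then $y\ge0$, and $0\le x_j\le1$ by
  Theorem~\ref{thm:inv}. Let $x=\sum_jx_j\in[0,d]$. The eigenvalue of
  $12\Lambda B_R$ is
  \[
    b=\sum_{i=1}^R\frac{\zeta_i-\zeta_{i-1}}{\sigma_i+y},\qquad
    \zeta_0=0,\quad\zeta_i=\prod_{j=1}^d\Big(1+\frac{x_j}{\sigma_i}\Big)^{-1}.
  \]
  The $\zeta_i$ are non-decreasing in $i$. Since $2^t\le1+t\le\e^t$ on $[0,1]$,
  they satisfy $\e^{-x/\sigma_i}\le\zeta_i\le2^{-x/\sigma_i}$. We claim that
  \begin{equation}\label{eq:b}
    (\e\kappa)^{-1}\le(1+x+y)\,b\le6 .
  \end{equation}

  Clearly $(1+y)b\le\zeta_R\le1$. The $\sigma_i$ grow by a factor of at least
  $\e$, and $t2^{-t}\le\min\{t,2/t\}$ for $t>0$. Thus
  \[
    xb\le\sum_i\frac x{\sigma_i}2^{-x/\sigma_i}\le\frac3{1-1/\e}<5,
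  \]
  which proves the upper bound.

  For the lower bound, choose $k\le R$ with
  $(\e D)^{k-1}\le\max\{1,x\}\le(\e D)^k$. The first $k$ terms of the sum show
  that $b\ge\zeta_k/(\sigma_k+y)$. If $x\le\sigma_k$, then $\zeta_k\ge1/\e$ and
  $\sigma_k\le\kappa(1+x)$. Otherwise $\sigma_k<x\le\sigma_k\log\kappa$, and so
  $\zeta_k\ge1/\kappa$. In both cases \eqref{eq:b} follows.

  From \eqref{eq:b} and \eqref{eq:equiv}, we obtain
  \[
    A\le2(\Lambda I+X+Y)\le B_R^{-1}\le12\e\kappa(\Lambda I+X+Y)
    \le12\e\kappa(\Lambda I+5A).
  \]
  Lemma~\ref{lem:coarse} and $12\e\,(14+5)<620$ complete the proof.
\end{proof}

By Theorem~\ref{thm:mg}, $q_\nu(B_R)\le1/2$ as soon as $\nu\ge2C_A$. This proves
the upper bound in Theorem~\ref{thm:rank}. For $R=1+\lfloor\log d\rfloor$, we
have $D\le\e$, and $C_A$ is bounded by an absolute constant. The V-cycle with
one pre- and one post-smoothing step then converges at a rate which is bounded
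away from one independently of $h$, $p$ and $d$.

\subsection{Computational costs}

Let $m\ge p+1$. We use the basis of $S_0$ from \cite[Section~5.1]{HT}, in which
the mass and stiffness matrices $\underline M_0$ and $\underline K_0$ have
bandwidth $\mathcal O(p)$. For $S_1$, which has dimension at most $p$, we use an
$L_2$-orthonormal eigenbasis of $K_1$. Applying the matrix of this univariate
basis, or its transpose, takes $\mathcal O(pn)$ operations.

In the tensor product basis, $Y$ is diagonal. As a map from residual vectors to
coefficient vectors, $H_i$ is the $d$-fold Kronecker power of the block diagonal
matrix with blocks
$(\underline M_0+(\Lambda\sigma_i)^{-1}\underline K_0)^{-1}$ and $I$. The
univariate setup, including $R$ banded Cholesky factorizations, costs
$\mathcal O(Rnp^2)$ operations. One application of $B_R$ then costs
$\mathcal O(Rdp\,n^d)$. Both constants are absolute. No dense corner matrix has
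to be factorized, so the term $p^{3d}$ in the cost estimate of \cite{HT} does
not appear.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
  Let $Q$ be the $L_2$-projector onto $S_{0,c}$, let $\Pi=Q^{\otimes d}$, and put
  $\delta=10h/(3\pi)$. By \eqref{eq:approx} and \eqref{eq:quasi} on the coarse
  grid,
  \[
    \norm{(I-Q)v}_0\le\delta|v|_1,\qquad|(I-Q)z|_1\le\delta\norm{z''}_0
  \]
  for $v\in H^1(0,1)$ and for $z\in H^2(0,1)$ with $z'(0)=z'(1)=0$.

  Now let $z$ solve $z-\Delta z=u$ on $(0,1)^d$ with Neumann conditions. Its
  cosine series shows that
  \[
    |z|_1^2+\sum_{j,k}\norm{\partial_j\partial_kz}_0^2\le\norm{u}_0^2 .
  \]
  The $Q^{(k)}$ are commuting orthogonal projectors, so
  $I-\Pi\le\sum_k(I-Q^{(k)})$. Therefore $\norm{z-\Pi z}_0^2\le\delta^2|z|_1^2$.

  Let $\Pi_j=\prod_{k\ne j}Q^{(k)}$, which commutes with $\partial_j$. The
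  decomposition
  \[
    \partial_j(z-\Pi z)=(I-\Pi_j)\partial_jz+\Pi_j\partial_j(I-Q^{(j)})z
  \]
  is $L_2$-orthogonal. We estimate its first term as before and its second term
  by the univariate $H^1$-estimate. This gives
  \[
    \norm{\partial_j(z-\Pi z)}_0^2
    \le\delta^2\sum_{k\ne j}\norm{\partial_k\partial_jz}_0^2
    +\delta^2\norm{\partial_j^2z}_0^2 .
  \]
  Altogether, $\norm{z-\Pi z}_1\le\delta\norm{u}_0$. Since $\Pi z\in V_c$ and
  $T_cu=0$,
  \[
    \norm{u}_0^2=(u,z-\Pi z)_{H^1}\le\delta\norm{u}_A\norm{u}_0 .
  \]
  The claim follows from $12h^{-2}\delta^2=400/(3\pi^2)<14$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
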